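# Cut and metric facets for the Multiple Steiner TSP with Order constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polytope of the Multiple Steiner TSP with order constraints, a model for survivable IP-over-WDM networks. The graph is complete, and each demand has at least three terminals and two Steiner nodes. We characterize all the nontrivial facets through the solution that installs every edge and joins successive terminals directly. This yields necessary and sufficient conditions for a cut splitting any number of sections to define a facet, which extends and corrects a theorem of Borne, Mahjoub and Taktak. For a demand with at most five terminals, cuts give all the nontrivial facets through this solution. For a demand with $t\ge6$ terminals and $n\ge4$ Steiner nodes they do not. There are then $2^{\Theta(tn\log(2+n/t))}$ such facets, and some need coefficients exponential in $n$. The whole class can be separated in polynomial time.

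*Keywords:* IP-over-WDM networks, Steiner TSP, order constraint, facet, metric inequality.

## 1 Introduction

In an IP-over-WDM network, logical links are carried by optical paths, so two routes that are disjoint in the logical layer may still fail together. The *Multilayer Survivable Optical Network Design* (MSOND) problem asks for a cheapest optical network that keeps the two routes of each demand disjoint. In graph terms, each demand has a cyclically ordered set of *terminals*, and the installed edges must contain a simple cycle visiting them in this order. The remaining nodes are the *Steiner nodes* of the demand. With one demand and no order, this is the Steiner TSP [3,13].

Borne, Mahjoub and Taktak [4] gave an integer formulation, the dimension of its polytope and several classes of valid inequalities. Their main facial result [4, Theorem 4.6] concerns the Steiner 2-connectivity inequalities $x^k(\delta(W))\ge2$. Taktak [15] and Mahjoub, Taktak and Uchoa [10] continued this study, with facet conditions for the basic inequalities and for further families. A path formulation is treated in [5]. To our knowledge, none of these works determines all the facets through a vertex of the polytope.

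We do so for the *ring solution*, which installs every edge and joins successive terminals directly. The three families of cutting planes used in the experiments of [4] can only define facets through this vertex. We assume that the graph is complete and that each demand has $t\ge3$ terminals and $n\ge2$ Steiner nodes. Our results are as follows.

- Every nontrivial facet through the ring solution is given by an explicit metric inequality for one demand. A rank test on $tn^2$ vectors decides which of these inequalities define facets (Theorem 4.3).
- A cut, with the best right-hand side, defines a facet exactly when each shore contains a Steiner node and no three successive terminals (Theorem 4.4). In particular, the conditions of [4, Theorem 4.6] are not sufficient when $t\ge4$.
- For $t\le5$, cuts give all the nontrivial facets through the ring solution (Theorem 4.6).
- For $t\ge6$ and $n\ge4$, there are $2^{\Theta(tn\log(2+n/t))}$ such facets, of which at most $2^{t+n}$ are cuts. For fixed $t\ge6$, the largest ratio between their nonzero coefficients on edges joining Steiner nodes is $2^{\Theta(n)}$ (Theorem 4.9).

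Several of our tools come from elsewhere. Metric inequalities are due to Iri [8] and Onaga and Kakusho [11], and are standard in network loading [1]. The case $t\le5$ rests on a theorem of Papernov [12]. Three disjoint commodities are known to produce complicated metrics, see Karzanov [9]. Our constructions adapt parallel redrawings [16] and are in the spirit of Avis's extreme metrics [2]. The upper bound on the number of facets uses a counting idea of Graham, Yao and Yao [6].

Section 2 recalls the formulation. Section 3 describes the polytope near the ring solution, and Section 4 contains the inequalities and the facet theorems. Separation is treated in Section 5.

## 2 Notations and formulation

Let $G=(V,E)$ be a complete graph with edge costs, and let $K$ be the set of demands. Demand $k$ has a cyclically ordered terminal set $T_k$ and Steiner nodes $S_k=V\setminus T_k$. Throughout the paper, $|T_k|\ge3$ and $|S_k|\ge2$. Two successive terminals $w_j^k,w_{j+1}^k$ form *section* $j$, and $G^{k,j}$ is $G$ without the other terminals of $k$. The *shores* of a cut $\delta(W)$ are $W$ and $V\setminus W$.

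The variable $y_e$ indicates that edge $e$ is installed, and $x_e^k$ that demand $k$ uses it. The formulation of [4] minimizes the cost of $y$ subject to the following constraints, for all $k\in K$:

$$x^k(\delta_{G^{k,j}}(W))\ge1\qquad\text{for all } j \text{ and all } W \text{ with } w_j^k\in W,\ w_{j+1}^k\notin W,\tag{1}$$

$$x^k(\delta(v))\le2\qquad\text{for all } v\in V,\tag{2}$$

$$x_e^k\le y_e\qquad\text{for all } e\in E,\tag{3}$$

$$x_e^k\ge0,\quad y_e\le1\qquad\text{for all } e\in E,\tag{4}$$

$$x_e^k,\ y_e\in\{0,1\}\qquad\text{for all } e\in E.\tag{5}$$

When one demand is considered, we drop the index $k$ and put $t=|T_k|$ and $n=|S_k|$. Terminal indices are taken modulo $t$. The edges $e_j=w_jw_{j+1}$ form the *ring* $C$, and the other edges between terminals are *chords*. A *spoke* joins a terminal to a Steiner node, and a *Steiner edge* joins two Steiner nodes. A *$j$-path* is a path from $w_j$ to $w_{j+1}$, other than $e_j$, whose inner nodes lie in $S$. We identify edges and edge sets with their incidence vectors.

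By (1), a solution contains $e_j$ or a $j$-path for each $j$. If two of these paths shared a Steiner node, (2) would force them to coincide, which is impossible since $t\ge3$. They therefore form a simple cycle. Any further edges of the solution join Steiner nodes outside this cycle. Such edges are allowed by (1)–(5).

## 3 Associated polytope

Let $\mathcal P=\mathrm{MSOND}(G,K,T)$ be the convex hull of the solutions of (1)–(5). As observed in [4], it satisfies

$$x^k(\delta(w))=2\qquad\text{for all } w\in T_k,\tag{6}$$

$$x_e^k=0\qquad\text{for all chords } e \text{ of } k.\tag{7}$$

From now on we omit the chord coordinates of $x^k$. The ring solution $\omega$ is given by $x^k=C^k$ for all $k$ and $y_e=1$ for all $e$. A *ring facet* is a facet of $\mathcal P$ containing $\omega$. It is *trivial* if it is defined by (3) or (4).

Fix a demand. The *detour* of a $j$-path $Q$ is the vector $\Delta(Q)=Q-e_j$. The detours of the paths $w_juw_{j+1}$ and $w_juvw_{j+1}$ are called *short* and are written $\Delta_j(u)$ and $\Delta_j(u,v)$. There are $tn^2$ short detours. For a Steiner edge $uv$, and for a $j$-path $Q$ with inner nodes $u_1,\dots,u_m$, $m\ge2$, we have

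$$2\,uv=\Delta_j(u,v)+\Delta_j(v,u)-\Delta_j(u)-\Delta_j(v),\tag{8}$$

$$\Delta(Q)=\sum_{i=1}^{m-1}\Delta_j(u_i,u_{i+1})-\sum_{i=2}^{m-1}\Delta_j(u_i).\tag{9}$$

Let $\Gamma$ be the cone generated by all the detours and all the Steiner edges. Every solution has $x\in C+\Gamma$.

We write a coefficient vector $c$ as $(g,\mu,\ell)$, where
$$g_j(u)=c(w_ju),\qquad \mu(uv)=c(uv),\qquad \ell_j=c(e_j)\qquad(u,v\in S).$$
We call $c$ *null* if it is a combination of the left-hand sides of (6). This means that $\mu=0$, each $g_j$ is a constant $\gamma_j$, and $\ell_j=\gamma_j+\gamma_{j+1}$.

**Remark 3.1** The short detours span the linear hull of $\Gamma$, whose orthogonal complement consists of the null vectors. Hence $\Gamma$ has dimension $D=\binom n2+tn$.

Indeed, the first claim follows from (8) and (9), and null vectors are orthogonal to $\Gamma$. Conversely, let $c$ be orthogonal to $\Gamma$. Then $\mu=0$. Comparing $\Delta_j(u,v)$ with $\Delta_j(v)$ gives $g_j(u)=g_j(v)$, and $\Delta_j(u)$ gives the value of $\ell_j$.

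Thus a facet of $\Gamma$ determines its coefficient vector up to positive scaling and addition of a null vector. In particular, it determines $\mu$ up to scaling.

**Remark 3.2** A vector $x$ lies in $C+\Gamma$ if and only if

- it satisfies (6), $x_e\le1$ on $C$ and $x_e\ge0$ outside $C$, and
- flows of value $1-x_{e_j}$ between $w_j$ and $w_{j+1}$, $j=1,\dots,t$, can be routed simultaneously on the spokes and Steiner edges with capacities $x$.

For necessity, use the weights of the detours as path flows. Conversely, by (6) the spokes at $w_j$ have total capacity $(1-x_{e_{j-1}})+(1-x_{e_j})$. The paths ending at $w_j$ use all of it. So no path passes through a terminal, and the unused capacity lies on Steiner edges. This expresses $x-C$ as a member of $\Gamma$.

Each coordinate has a constant sign on $\Gamma$ and is not identically zero. A facet of $\Gamma$ contained in a coordinate hyperplane is therefore defined by the corresponding sign constraint. We call such a facet *trivial* as well.

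**Theorem 3.3** *The cone of $\mathcal P$ with apex $\omega$ is described by*

$$x^k\in C^k+\Gamma^k\ \ (k\in K),\qquad x_e^k\le y_e\ \ (k\in K,\ e\in C^k),\qquad y_e\le1\ \ (e\in E).\tag{10}$$

*The nontrivial ring facets correspond bijectively to the nontrivial facets of the cones $\Gamma^k$, $k\in K$. The facet $c\xi\ge0$ of $\Gamma^k$ corresponds to $cx^k\ge c(C^k)$.*

**Proof.** All solutions satisfy (10). Conversely, let $(x,y)$ satisfy (10), and write each $x^k-C^k$ as a nonnegative combination of generators. For $e\in C^k$, the detours replacing $e$ have total weight $1-x_e^k\ge1-y_e$. Hence $(x,y)-\omega$ is a nonnegative combination of vectors of two kinds:

- a generator of one cone $\Gamma^k$;
- for one edge $e$, an entry $-1$ on $y_e$, together with one detour replacing $e$ for each demand whose ring contains $e$.

Adding any such vector to $\omega$ gives a solution. This proves the first claim.

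In (10), the bounds $x_e^k\le1$ for $e\in C^k$ are redundant. So each nontrivial ring facet comes from a nontrivial facet of some $\Gamma^k$.

Now let $F$ be a nontrivial facet of $\Gamma^k$. Choose $x^k-C^k$ in the relative interior of $F$, and $x^h-C^h$ in that of $\Gamma^h$ for $h\ne k$. These vectors have no zero coordinate. We can thus choose $y$ so that all the inequalities of (10) involving $y$ are strict. The face given by $F$ then has dimension $|E|+\sum_hD_h-1$, and it is not defined by (3) or (4). The same argument with $\Gamma^k$ in place of $F$ gives $\dim\mathcal P=|E|+\sum_hD_h$, which is the formula of [4]. So the face is a facet. Its projections on the spaces of the $x^h$ determine $k$ and $F$. □

Each nontrivial ring facet thus *belongs* to one demand. The proof also shows that (6) and (7) define the affine hull of $\mathcal P$.

## 4 Valid inequalities and facial aspect

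We fix a demand and first give two classes of valid inequalities. For $W\subseteq V$, let $\rho(W)=|C\cap\delta(W)|$ be the number of sections split by $W$.

**Theorem 4.1** ([4]) *For every $W\subseteq V$, the following inequality is valid for $\mathcal P$:*
$$x(\delta(W))\ge\rho(W).\tag{11}$$

**Proof.** The paths of the split sections are edge-disjoint, and each one meets $\delta(W)$. □

We call (11) the *ordered cut inequalities*. When $W$ separates terminals, they are the Steiner partition inequalities of [4] with two parts and no deleted node.

They imply all the cutting planes used in the experiments of [4]. This is clear for the 2-connectivity inequalities. For the others, let $R$ be a proper set of successive terminals, disjoint from $W$, and colour it alternately with classes $R_0$ and $R_1$. Outside the chords,
$$\delta(W\cup R_0)+\delta(W\cup R_1)=2\delta_{G-R}(W)+\sum_{w\in R}\delta(w).$$
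So (6) and two ordered cuts imply $x(\delta_{G-R}(W))\ge|C\cap\delta_{G-R}(W)|$. Leaving two terminals outside $R$ gives (1). Leaving three, with only the middle one in $W$, gives the Steiner non-successive terminals inequality of [4], modulo (6).

For the second class, take arbitrary functions $g_1,\dots,g_t:S\to\mathbb R$ and define $c[g]=(g,\mu,\ell)$ by
$$\mu(uv)=\max_j|g_j(u)-g_j(v)|,\qquad \ell_j=\min_{u\in S}\big(g_j(u)+g_{j+1}(u)\big).\tag{12}$$

**Theorem 4.2** *For every $g$, the following inequality is valid for $\mathcal P$ and holds with equality at $\omega$:*
$$c[g]\,x\ge\sum_{j=1}^t\ell_j.\tag{13}$$

**Proof.** We have $\mu\ge0$. A $j$-path with inner nodes $u_1,\dots,u_m$ has weight
$$g_j(u_1)+\sum_{i<m}\mu(u_iu_{i+1})+g_{j+1}(u_m)\ \ge\ g_j(u_m)+g_{j+1}(u_m)\ \ge\ \ell_j.\tag{14}$$
So $c[g]$ is nonnegative on $\Gamma$. □

We call (13) the *metric inequalities*. The vector $c[g]$ is null exactly when all the $g_j$ are constant. We now turn to facets. A generator of $\Gamma$ is *tight* for $c$ if it is orthogonal to $c$.

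**Theorem 4.3** *Every nontrivial ring facet is defined by a metric inequality for some demand. Inequality (13) defines a facet of $\mathcal P$ if and only if its tight short detours have rank $D-1$. This facet is then nontrivial.*

**Proof.** Let $c=(g,\mu,\ell)$ define a nontrivial facet of $\Gamma$. Then every edge lies in the support of a tight generator. Validity gives $\mu\ge0$, so every walk from $w_j$ to $w_{j+1}$ through Steiner nodes has weight at least $\ell_j$.

A spoke $w_ju$ lies on a path whose detour is tight. Replacing this spoke by $w_jvu$ shows that $g_j(u)\le g_j(v)+\mu(uv)$. Hence $\mu(uv)\ge|g_j(u)-g_j(v)|$ for all $j,u,v$, and (14) holds for $c$.

For a tight detour, (14) holds with equality throughout. Every section has a tight detour, so $\ell_j$ is the minimum in (12). Equality also gives $\mu(u_iu_{i+1})=g_j(u_{i+1})-g_j(u_i)$ along the path. Every Steiner edge either lies on such a path or has coefficient zero, so $\mu$ is as in (12). Thus $c=c[g]$, and the first claim follows from Theorem 3.3.

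Next, no vector $c[g]$ defines a trivial facet of $\Gamma$. Otherwise it would be a null vector plus a nonzero multiple of a unit vector. Then either $\mu=0$ or all the $g_j$ are constant, and in both cases $c[g]$ is null, a contradiction. By Theorem 3.3 and the description of the affine hull, (13) therefore defines a facet of $\mathcal P$ exactly when $c[g]$ defines a facet of $\Gamma$, and these facets are nontrivial.

If the tight short detours have rank $D-1$, then $c[g]$ is not null and defines a facet. Conversely, suppose that it defines a facet. It suffices to show that the tight short detours span all the tight generators.

Let $\Delta(Q)$ be tight. By (12), replacing an initial or final part of $Q$ by a spoke does not increase its weight. So $\Delta_j(u_i)$ and $\Delta_j(u_i,u_{i+1})$ are tight for all $i$, and (9) applies.

Let a Steiner edge $uv$ be tight. Then $g_j(u)=g_j(v)$ for all $j$. The spoke $w_1u$ lies in a tight detour, so some $\Delta_j(u)$ is tight by the preceding paragraph. All four detours in (8) are then tight. □

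We shall use the rank condition in the following form. Let $c=c[g]$ be non-null. It defines a facet provided that

> (∗) for each $c'$ orthogonal to the tight short detours of $c$, there is a $\lambda$ such that $c'-\lambda c$ vanishes on the Steiner edges and is constant on the spokes at each terminal.

Indeed, every section has a tight detour $\Delta_j(u)$, which forces such a vector $c'-\lambda c$ to be null. We also note that if $c'=(g',\mu',\ell')$ is orthogonal to $\Delta_j(u)$, $\Delta_j(v)$ and $\Delta_j(u,v)$, then
$$\mu'(uv)=g'_j(v)-g'_j(u)=g'_{j+1}(u)-g'_{j+1}(v).\tag{15}$$

**Theorem 4.4** *Inequality (11) defines a facet of $\mathcal P$ if and only if*

(i) *each shore contains a Steiner node, and*

(ii) *neither shore contains three successive terminals.*

**Proof.** Suppose that (i) fails, say $W\cap S=\emptyset$. By (6), inequality (11) is equivalent to $x(A)\le|A|$, where $A$ is the set of ring edges inside $W$. If $A=\emptyset$, the face is $\mathcal P$. Otherwise the face satisfies $x_e=y_e=1$ for $e\in A$, and it has codimension at least two.

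Assume (i), and let $c=\delta(W)$. This vector satisfies (12), so (11) is a non-null metric inequality.

Suppose that $w_{j-1},w_j,w_{j+1}$ lie in one shore, and let $v$ be a Steiner node in the other. No tight generator contains the spoke $w_jv$. The face of $\Gamma$ lies in a coordinate hyperplane, so (11) defines no facet by Theorem 4.3.

Now assume (ii) as well, and let $c'$ be as in (∗). Consider a split section $j$. All the detours $\Delta_j(u)$ are tight. The detour $\Delta_j(u,v)$ is tight when $u$ and $v$ lie in the same shore, and also when $u$ is in the shore of $w_j$ and $v$ in that of $w_{j+1}$.

For $u,v$ in the same shore, (15) applies in both orders and gives $\mu'(uv)=0$ and $g'_j(u)=g'_j(v)$. Applying (15) across the cut then shows that $\mu'$ has a single value $\lambda$ there. Hence $c'-\lambda c$ vanishes on the Steiner edges. By (15) again, it is constant on the spokes at each end of every split section. By (ii), every terminal is such an end. Thus (∗) holds. □

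**Corollary 4.5** *Let both shores of $\delta(W)$ contain a terminal. Then $x(\delta(W))\ge2$ defines a facet of $\mathcal P$ if and only if both shores contain a Steiner node and either $t=3$, or $t=4$ and each shore contains two successive terminals.*

**Proof.** If $\rho(W)\ge4$, the face is empty. If $\rho(W)=2$, the terminals of each shore are successive, and Theorem 4.4 applies. □

For example, let $t\ge4$ and $W=\{w_1,u\}$ with $u\in S$. The conditions of [4, Theorem 4.6] hold, but the face is properly contained in the face $x_{uw_3}=0$. We claim no priority for the special case in Corollary 4.5, which may overlap with facet conditions in [10,15].

The next theorem gives two situations in which there are no other nontrivial ring facets.

**Theorem 4.6** *A nontrivial ring facet belonging to the demand is defined by an ordered cut inequality in each of the following cases:*

(a) *$t\le5$;*

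(b) *its vector $\mu$ is a multiple of a cut of $S$, as is always the case when $n=2$.*

*For $t=3,4,5$, the number of nontrivial ring facets belonging to the demand is $6(2^{n-1}-1)$, $6(2^{n-1}-1)$ and $10(2^{n-1}-1)$, respectively.*

**Proof.** (a) We use Papernov's theorem [12], see also [14, Chapter 72]. Consider an undirected network with nonnegative capacities and demands, whose demand graph is a subgraph of $K_4$ or of the 5-cycle. The theorem states that a fractional multiflow exists if and only if the capacity of each cut is at least the demand across it.

In Remark 3.2 the demand graph is the ring, and the cut condition reads
$$x(\delta(W)\setminus C)\ge\sum_{e\in C\cap\delta(W)}(1-x_e).$$
This is (11). Hence $C+\Gamma$ is described by (6), the bounds in Remark 3.2 and (11). Theorem 3.3 gives the claim.

(b) Let $c[g]$ define the facet. Scale it so that $\mu$ is the cut between $U$ and $S\setminus U$, where $\emptyset\ne U\ne S$. For $\alpha\in[-1,1]^t$, let $c_\alpha$ have this $\mu$ and
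$$g_j=-\tfrac12\alpha_j\text{ on }U,\qquad g_j=\tfrac12\alpha_j\text{ on }S\setminus U,\qquad \ell_j=-\tfrac12|\alpha_j+\alpha_{j+1}|.$$
By (14), all the $c_\alpha$ are nonnegative on $\Gamma$. They are non-null, and no two are proportional modulo null vectors. By (12), our facet is defined by some $c_\alpha$ with $\max_j|\alpha_j|=1$.

Suppose that $|\alpha_i|<1$. Let $I$ be the maximal cyclic interval containing $i$ along which $\alpha_{j+1}=-\alpha_j$. It misses the indices with $|\alpha_j|=1$. Let $\beta$ alternate between $1$ and $-1$ on $I$ and vanish elsewhere. The sum $\beta_j+\beta_{j+1}$ is nonzero only at the two boundaries of $I$, where $\alpha_j+\alpha_{j+1}\ne0$. So for small $\varepsilon>0$,
$$c_\alpha=\tfrac12(c_{\alpha+\varepsilon\beta}+c_{\alpha-\varepsilon\beta}),$$
which is impossible for a facet. Hence $\alpha\in\{\pm1\}^t$. Up to a null vector, $c_\alpha$ is then $\delta(W)$ with $W=U\cup\{w_j:\alpha_j=1\}$.

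This parametrization also shows that distinct cuts satisfying Theorem 4.4 define distinct facets. There are $2^{n-1}-1$ bipartitions of $S$. For each of them, the terminals can be distributed according to (ii) in $6$, $6$ and $10$ ways when $t=3,4,5$. □

We now construct further facets for $t\ge6$. Put $d=\lfloor t/2\rfloor\ge3$. Let $b_1,\dots,b_d$ be the unit vectors of $\mathbb R^d$, and let $\|\cdot\|$ be the maximum norm.

Let $X\subset\mathbb R^d$ be finite, with $|X|\ge2$. A *redrawing* of $X$ is a map $q:X\to\mathbb R^d$ with the following property. For any distinct $a,a'\in X$, the number $\varepsilon(q_i(a)-q_i(a'))$ is the same for all coordinates $i$ and signs $\varepsilon$ such that $\varepsilon(a_i-a'_i)=\|a-a'\|$. The redrawings form a linear space, which contains the maps $a\mapsto\lambda a+\tau$ with $\lambda\in\mathbb R$ and $\tau\in\mathbb R^d$. We call $X$ *rigid* if there are no others.

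**Lemma 4.7** *Let $p$ map $S$ onto a rigid set. Put $g_{2i-1}=p_i$ and $g_{2i}=-p_i$ for $i=1,\dots,d$, and put $g_t=p_d$ if $t$ is odd. Then (13) defines a facet, with $\mu(uv)=\|p(u)-p(v)\|$. Two such maps $p,p'$ give the same facet only if $p'=\lambda p+\tau$ for some $\lambda>0$ and $\tau$.*

**Proof.** We check (∗). For $j=1,3,\dots,2d-1$, and also for $j=2d$ if $t$ is odd, we have $g_{j+1}=-g_j$. For these $j$, all the $\Delta_j(u)$ are tight, so $g'_j+g'_{j+1}$ is constant.

Put $q_i=g'_{2i-1}$ for $i\le d$. If $p_i(v)-p_i(u)=\mu(uv)$, then $\Delta_{2i-1}(u,v)$ is tight, and (15) gives
$$\mu'(uv)=q_i(v)-q_i(u).$$
When $p(u)=p(v)$, this holds for all $i$ and in both orders, so $q(u)=q(v)$. Thus $q$ induces a redrawing of $p(S)$, and $q=\lambda p+\tau$. It follows that $\mu'=\lambda\mu$ and that every $g'_j-\lambda g_j$ is constant. This is (∗). The last claim follows from Remark 3.1. □

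A point $z$ *attaches* to $X$ if every redrawing of $X\cup\{z\}$ that vanishes on $X$ also vanishes at $z$. Adding any number of such points to a rigid set keeps it rigid. Let
$$Z=\{s/2: s\in\{\pm1\}^d,\ s_1=1\}.$$

**Lemma 4.8**

(a) *If $z,z'\in Z$ and $z'\notin\{z,b_1-z\}$, then $\{0,b_1,z,z'\}$ is rigid, and every point of $Z$ attaches to it.*

(b) *Let a rigid set contain points $a,a'$ with $a'-a=\pm hb_i$, where $h>0$. Any prescribed point $a\pm hb_l$ can be included in it, keeping it rigid, by adding at most six points.*

(c) *For every integer $m\ge1$, there is a rigid set of at most $24md$ points to which at least $(2m+1)^{d-1}$ points attach.*

**Proof.** If $a-a'$ is a nonzero multiple of a sign vector $s\in\{\pm1\}^d$, then $q(a)-q(a')$ is a multiple of $s$ in every redrawing. Consequently, a point attaches to $X$ whenever its differences with two points of $X$ are nonzero multiples of nonparallel sign vectors.

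(a) Write $z=(b_1+r)/2$ and $z'=(b_1+r')/2$. Since $r'\ne\pm r$, the vectors $b_1,r,r'$ are linearly independent. Let $q$ be a redrawing with $q(0)=0$. There are scalars $\beta,\gamma,\beta',\gamma'$ such that $q(z)=\beta(b_1+r)$, $q(z')=\beta'(b_1+r')$ and
$$q(b_1)=\beta(b_1+r)+\gamma(b_1-r)=\beta'(b_1+r')+\gamma'(b_1-r').$$
Independence gives $\beta=\gamma=\beta'=\gamma'$, so $q$ is a multiple of the identity. The points of $Z$ attach through $0$ and $b_1$.

(b) Rigidity is preserved by translations, scalings and signed permutations of the coordinates. If $l\ne i$, we may therefore assume that $a=0$, $a'=b_1$ and that the prescribed point is $b_2$. Let $s$ be the all-ones vector and $s'=s-2b_3$. The points $s/2$ and $s'/2$ attach through $0$ and $b_1$. Then $b_2$ attaches through $s/2$ and $s'/2$. This uses three points. If $l=i$, apply this step twice, passing through another coordinate direction.

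(c) Start from a set as in (a). Using (b) with $h=1$, include one after another the points $rb_i$ with $2\le i\le d$, $r\in\mathbb Z$ and $0<|r|\le2m$. The resulting rigid set has at most $4+24m(d-1)\le24md$ points.

Let $z$ be an integer point with $z_1=m$ and $|z_i|\le m$ for $i\ge2$. Its difference with $(z_i\mp m)b_i$ has norm $m$, first coordinate $m$ and $i$-th coordinate $\pm m$. A redrawing that vanishes on the rigid set thus satisfies $q_1(z)=q_i(z)=-q_i(z)$ for all $i\ge2$. Hence $q(z)=0$. □

**Theorem 4.9** *Let $t\ge6$ and $n\ge4$. Let $N$ be the number of nontrivial ring facets belonging to the demand. Let $M$ be the largest ratio of two nonzero Steiner edge coefficients in one such facet. Some of these facets are not defined by ordered cuts. Moreover,*
$$\log_2N=\Theta\big(tn\log(2+n/t)\big)\qquad\text{and}\qquad 2^{\lfloor(n-4)/6\rfloor}\le M\le2\cdot4^{tn},$$
*where the implied constants are absolute.*

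**Proof.** *Lower bounds.* The set in Lemma 4.8(a) has distances $1/2$ and $1$. By Lemma 4.7, it gives a facet whose $\mu$ takes two distinct nonzero values. This facet is not defined by a cut.

By Lemma 4.8(b), a rigid set containing $0$ and $hb_1$ can be extended to contain $2hb_1$ with at most six more points. For $r=\lfloor(n-4)/6\rfloor$, there is thus a rigid set of at most $n$ points containing $0$, $b_1$ and $2^rb_1$. Hence $M\ge2^r$.

To bound $N$, map three fixed Steiner nodes to $0$, $b_1$ and a fixed $z\in Z$. Map a fourth to any point of $Z\setminus\{z,b_1-z\}$, and the others anywhere in $Z$. All these maps have rigid images and agree on the first two nodes, so they give distinct facets. Since $|Z|-2\ge2^{d-2}$,
$$\log_2N\ge(d-2)(n-3)\ge tn/28.$$
This suffices when $n<576t$.

If $n\ge576t$, apply Lemma 4.8(c) with $m=\lfloor n/(48d)\rfloor$. Cover the rigid set in a fixed way by at most $n/2$ Steiner nodes, and map the others freely to attaching points. The facets obtained are again distinct. Since $2m+1\ge n/(24t)\ge\sqrt{n/t}$ and $d-1\ge t/4$,
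$$\log_2N\ge\frac{(d-1)n}{2}\log_2(2m+1)\ge\frac{tn}{16}\log_2\frac nt.$$

*Upper bounds.* For each facet, choose a defining vector $c=c[g]$ and a set $B$ of $D-1$ independent tight short detours. Each member of $B$ contains at most one Steiner edge. Each Steiner edge occurs in some member, because the facet is nontrivial.

Let $H$ be the set of Steiner edges that occur at least twice. Let $B'$ be $B$ without the members containing a Steiner edge outside $H$. Then
$$2|H|\le|B'|=tn-1+|H|,$$
so $|B'|<2tn$. A vector orthogonal to $B'$ can be made orthogonal to $B$ by changing it only on the Steiner edges outside $H$. Therefore:

> (∗∗) on the spokes, the ring and $H$, every vector orthogonal to $B'$ agrees with a multiple of $c$ plus a null vector.

Let $\sigma$ be the sum of the members of $B'$. Suppose that a facet defined by $c[g']$ yields the same $\sigma$. Then $c[g']\sigma=0$. Since $c[g']$ is nonnegative on all detours, it is orthogonal to $B'$. By (∗∗), $g'$ is a nonzero multiple of $g$, up to a constant for each terminal. So the facet is defined by $c[g]$ or $c[-g]$, and each $\sigma$ arises from at most two facets.

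On the Steiner edges, $\sigma$ is a nonnegative integer vector with sum at most $2tn$. Its other coordinates number at most $2tn$ and have prescribed signs, and their absolute values sum to at most $6tn$. Hence
$$N\le2\cdot2^{8tn}\binom{n^2+2tn}{2tn}\le2^{8tn+1}\Big(3+\frac{3n}{2t}\Big)^{2tn},$$
as required.

Finally, fix $u_0\in S$ and add a null vector to $c$ so that $g_j(u_0)=0$ for all $j$. Take as unknowns the coefficients of the other spokes, of the ring and of $H$. By (∗∗), orthogonality to $B'$ is a system with a one-dimensional solution space. It has fewer than $2tn$ rows, each with at most four nonzero entries, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, it has a nonzero integer solution with entries at most $4^{tn}$ in absolute value. After scaling, (12) shows that $\mu$ is integer and at most $2\cdot4^{tn}$. □

## 5 Computational aspects

Despite their number, the ring facets can be generated efficiently.

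**Theorem 5.1** *Let $(x,y)$ be a rational point satisfying (3), (4), (6) and (7). In polynomial time, one can find a violated inequality defining a ring facet, or conclude that there is none. For a demand with $3$, $4$ or $5$ terminals, respectively $3$, $3$ or $5$ minimum cut computations suffice.*

**Proof.** By Theorem 3.3, the demands can be treated separately. Let $\xi^*$ be the sum of all the short detours. By Remark 3.1, it lies in the relative interior of $\Gamma$. Fix $u_0\in S$. The set
$$\{c:\ c\xi\ge0\text{ for all }\xi\in\Gamma,\quad c\xi^*=1,\quad g_j(u_0)=0\text{ for all }j\}$$
is then a polytope whose vertices correspond to the facets of $\Gamma$.

One separates over this polytope by checking its equations and $\mu\ge0$, and then comparing $\ell_j$ with the weight of a shortest $j$-path for each $j$. Negative spoke weights cause no difficulty, since spokes occur only at the two ends of a path. By the polynomial equivalence of separation and optimization for rational polytopes [7], a vertex minimizing $c(x-C)$ can be found in polynomial time.

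If the minimum is nonnegative, no facet of this demand is violated. Otherwise the vertex gives a violated facet of $\Gamma$. It is nontrivial because $0\le x\le1$, so it gives a ring facet.

For $t\le5$, Theorem 4.6 reduces the task to ordered cuts. There are $3$, $3$ and $5$ unordered bipartitions of the terminals that satisfy condition (ii) of Theorem 4.4. We compute a minimum cut for each. A violated cut satisfies (i), since otherwise it would follow from (6) and $x\le1$. □

## 6 Concluding remarks

For complete graphs with at least three terminals and two Steiner nodes per demand, we characterized the nontrivial facets of the MSOND polytope through the ring solution. When a demand has at least four Steiner nodes, ordered cuts give all of its nontrivial ring facets exactly when it has at most five terminals. This range is of practical interest, since the instances of [4] average fewer than five terminals per demand.

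The description is local, and does not cover facets that miss the ring solution. By Remark 3.2, the ring facets express in the variables of [4] the condition that all the sections of a demand can be routed together fractionally. They therefore do not improve on the bound of an extended formulation that already imposes this condition. We have not tested them in a Branch-and-cut code.
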